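# Adaptive Denoising: Competing with Arbitrary Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Given several denoisers for a known memoryless channel, is there a single denoiser that does nearly as well as the best of them on every clean sequence? Ordentlich posed this question for two arbitrary denoisers and answered it positively for the binary symmetric channel. We show that the general answer is negative: on an invertible ternary channel, two denoisers can force regret $n/60$ at every block length $n$. The answer is positive for every invertible channel with an output letter that all inputs can produce. On these channels, under Hamming loss, regret $o(n)$ against $N$ arbitrary denoisers is possible if and only if $\log N=o(\sqrt n)$.

The same method determines the price of aggregating $N$ arbitrary estimators of a Gaussian mean, all computed from the same observation. It is $(1+o(1))\sigma^2\sqrt{n/\pi}\,\log N$ when $1\ll\log N\ll\sqrt n$. Our upper bounds come from an offset minimax value and a one-sided tail inequality, and they require no stability of the competing rules.

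## 1 Introduction

In sequential prediction, competing with the best of $N$ forecasters costs $O(\sqrt{n\log N})$, however complicated the forecasters are. Denoising has lacked a corresponding theorem. A denoiser sees the whole noisy sequence and never observes its loss. One can estimate each candidate's loss without bias and select the smallest estimate, but this requires the estimates to concentrate. For an arbitrary denoiser, changing one noisy letter can change every output, and selection of this kind can fail [3]. Holding out data does not resolve the difficulty, because it evaluates the candidates on a different channel.

Foster, Rakhlin and Sridharan [1] met a similar obstacle in online learning. They subtract the desired penalty inside a minimax value, pass to the dual game, and control the resulting offset quantity by one-sided tail bounds. This proves that an oracle inequality is achievable without concentration and without first designing an algorithm.

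We apply their idea to denoising. Here the dual game measures how much a Bayesian gains from being told which candidate is best. We bound this gain through the posterior surprise of that index, which has a one-sided exponential tail beyond the index's code length. The dual is exact, so it also yields lower bounds. Our results are the following.

- Two denoisers cannot be combined on every invertible channel (Theorem 8).
- If some output letter is possible under every input, any countable family can be combined (Theorem 6). For $N$ denoisers the threshold $\log N=o(\sqrt n)$ is sharp (Theorem 9).
- The bound $n^{3/4}\sqrt{\log N}$ of Theorem 6 is optimal among bounds that do not depend on the alphabet size (Theorem 10).
- For squared loss the optimal regret has order $\min\{n,\sqrt n\log N\}$, both on strictly positive channels and under Gaussian noise. In the Gaussian case we find the leading constant (Theorems 7 and 9).

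### 1.1 Framework

A clean sequence $x\in\mathcal X^n$ produces $Z\in\mathcal Z^n$ with independent letters $Z_i\sim\Pi(x_i,\cdot)$. The alphabets are finite, $|\mathcal X|\ge2$, and $\Pi$ is known. Decisions lie in a compact set $\mathcal D$, and the loss $\ell:\mathcal D\times\mathcal X\to[0,1]$ is continuous. Hamming loss has $\mathcal D=\mathcal X$. Squared loss has $\mathcal X\subset\mathcal D=[0,1]$.

A *denoiser* is a possibly randomized map $f:\mathcal Z^n\to\mathcal D^n$, with risk
$$L(f,x)=\mathbb E\sum_{i=1}^n\ell(f_i(Z),x_i).$$
We also consider the *Gaussian model*, where $x\in\mathbb R^n$, $Z\sim N(x,\sigma^2I_n)$ and $L(f,x)=\mathbb E\|f(Z)-x\|^2$.

For a countable family $\mathcal F=(f_j)$, a nonnegative rate $\mathcal B(j)$ is *achievable* if some denoiser $f$ satisfies
$$L(f,x)\le L(f_j,x)+\mathcal B(j)\qquad\text{for all }x,j.$$
The denoiser $f$ may depend on $\mathcal F$ and on the channel. Let $\mathcal R_n(N)$ be the smallest constant rate achievable for every family of $N$ denoisers. Ordentlich's question is whether $\mathcal R_n(2)=o(n)$.

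Two channel parameters appear in our bounds:
$$\kappa=\sup_{p\ne p'}\frac{\|p-p'\|_1}{\|(p-p')\Pi\|_1},\qquad \varepsilon=\sum_z\min_x\Pi(x,z),$$
where $p,p'$ range over input distributions. The channel is *invertible* if $\kappa<\infty$, that is, if its rows are linearly independent. This is the standard assumption in universal denoising [2]. We call the channel *overlapping* if $\varepsilon>0$. Erasure channels, the Z-channel and all strictly positive channels are overlapping. So is every binary-input channel whose output does not determine its input.

Logarithms are natural. Given weights $w_j>0$ with $\sum_jw_j\le1$, we write $b_j=\log(1/w_j)$.

### 1.2 Related Work

The DUDE algorithm [2] competes with sliding-window denoisers, and [4] selects its window length by loss estimation. The closest work is Ordentlich's [3]. He showed that loss estimation succeeds under restrictions on the two denoisers and fails without them. By adding a randomization step, he removed the restrictions for the binary symmetric channel. To our knowledge, the general channel and the optimal rates have remained open.

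In the Gaussian model, regret $O(\sigma^2\log N)$ is known for projections [6] and for suitable families of affine estimators [7, 8]. Sample cloning [5] handles arbitrary estimators, but compares with their risks at a larger noise level. For Lipschitz estimators, Bellec and Zhang [9] obtain a remainder of order $\sigma^2\sqrt n$, with a factor depending on $N$ and the Lipschitz constant. Theorem 7 keeps the original noise level and assumes only measurability.

Besides the approach of [1], we use several established ideas. Lemmas 3 and 4 are related to the derivatives of entropy along a family of channels studied in [10, 11]. Bounding such a derivative by $\sqrt n$ through the variance of a score appears in [12]. Lemma 5 combines threshold decoding [13] with soft covering [14]. Its transition width is governed by the variance of the information density, as in the theory of channel dispersion [15, 16]. The sets of size $\sqrt n$ in the proof of Theorem 10 are inspired by Talagrand's random monotone function [17].

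## 2 Denoising Rates and Achievability: General Setup

Following [1], we place the proposed rate inside the game.

**Definition 1.** The offset minimax value is
$$\mathcal A_n(\mathcal F,\mathcal B)=\inf_f\sup_x\Big[L(f,x)-\inf_j\{L(f_j,x)+\mathcal B(j)\}\Big].$$

Let $(X,J)$ be a finitely supported random pair, consisting of a clean sequence and an index. Generate $Z$ from $X$ with fresh channel noise. Write $\mathrm{Bayes}(X\mid Z)$ for the least expected total loss of a rule that observes $Z$. The *value of the index* is
$$V(X,J)=\mathrm{Bayes}(X\mid Z)-\mathrm{Bayes}(X\mid Z,J).$$

**Lemma 1.** *In both the discrete and the Gaussian model, a rate $\mathcal B$ is achievable for every family $\mathcal F$ if and only if*
$$V(X,J)-\mathbb E\,\mathcal B(J)\le0\quad\text{for every finitely supported }(X,J).$$
*In particular, $\mathcal R_n(N)$ is the supremum of $V(X,J)$ over pairs in which $J$ takes at most $N$ values.*

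The candidate denoisers do not appear in this condition, so their regularity plays no role.

Conditioning on an index changes the prior but leaves the channel unchanged. Revealing two indices in turn therefore gives
$$V(X,(J,J'))=V(X,J)+\mathbb E\,V(X,J'\mid J),\tag{1}$$
where the last value is computed under the conditional law. Consequently,
$$\mathcal R_n(NN')\le\mathcal R_n(N)+\mathcal R_n(N').\tag{2}$$

## 3 Probabilistic Tools

Let $q_j(z)=P(J=j\mid Z=z)$, and let $Y=-\log q_J(Z)\ge0$ be the surprise of the true index. This variable need not concentrate. Once its code length is subtracted, however, its upper tail is always small. The next statement plays the role of the maximal inequality in [1].

**Proposition 2.** *For any weights $(w_j)$ and any $\tau>0$,*
$$P(Y-b_J>\tau)\le e^{-\tau}.$$
*Hence, if a random variable $S$ satisfies $\mathbb E[S_+\mid J]\le a$ and $\mathbb ES^2\le s^2$, then*
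$$\mathbb E[SY]\le a\,\mathbb Eb_J+\sqrt2\,s.$$

We take $S$ to be a sum of $n$ conditionally independent functions of the noise. The first application bounds the total information that individual letters add to all the others. Write $Z_{-i}$ for $Z$ with its $i$th letter removed.

**Lemma 3.** *On an overlapping channel, for any weights $(w_j)$,*
$$\sum_{i=1}^nI(J;Z_i\mid Z_{-i})\le\sqrt{n/\varepsilon}\,(\mathbb Eb_J+2).$$

For Gaussian noise there is an identity.

**Lemma 4.** *In the Gaussian model with $\sigma=1$,*
$$V(X,J)=\mathbb E\big[(\|Z-X\|^2-n)\,Y\big].$$

Our lower bounds use random codes. Fix a distribution $P$ on a finite input alphabet $\mathcal X$, with output law $Q$. The outputs may be Gaussian, in which case $\Pi$ and $Q$ denote densities. Let $r$ be the single-letter Bayes risk under $P$. Let $I$ and $v$ be the mean and variance of the information density $\log(\Pi(X_1,Z_1)/Q(Z_1))$, and let $\Lambda_m$ be a sum of $m$ independent copies of it.

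Draw $K$ codewords independently from $P^n$, and let $X$ be a uniformly chosen one. Denote by $\rho(K)$ the Bayes risk per letter when the code is known, averaged over codes.

**Lemma 5.** *Suppose the loss lies in $[0,1]$ and every input letter has a decision of zero loss. For every real $t$,*
$$\rho(K)\le r\,P(\Lambda_n<t)+\sqrt{P(\Lambda_n<t)/n}+(K-1)e^{-t},\tag{3}$$
$$\rho(K)\ge r\,P(\Lambda_{n-1}\le t)-\sqrt{|\mathcal X|e^t/K}.\tag{4}$$
*Moreover, $\mathcal R_n(N)\ge n\,(\rho(MN)-\rho(M))$ for all positive integers $M,N$.*

## 4 Achievable Bounds

### 4.1 Discrete Channels

Invertibility converts information about a noisy letter into information about the clean one. Combining this with Lemma 3, and peeling over the size of $b_j$, gives an oracle inequality.

**Theorem 6.** *On an invertible overlapping channel, for every countable family of denoisers and all weights $(w_j)$, the following rate is achievable:*
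$$\mathcal B(j)=3\kappa\,\varepsilon^{-1/4}\,n^{3/4}\sqrt{\log(1/w_j)+2}.$$
*For squared loss, if $\Pi_{\min}=\min_{x,z}\Pi(x,z)>0$, the following rate is also achievable:*
$$\mathcal B(j)=\frac{2\kappa^2}{\Pi_{\min}}\sqrt{n/\varepsilon}\,\big(\log(1/w_j)+2\big).$$

**Example 4.1 (Window Selection).** Let $f_k$ be DUDE with window parameter $k\ge0$, and take $w_k=1/((k+1)(k+2))$. A single denoiser comes within $O(n^{3/4}\sqrt{\log(k+2)})$ of the actual risk of $f_k$, for every clean sequence and with no upper limit on $k$.

**Example 4.2 (Completion Without a Validation Set).** Suppose each of the $n$ entries of an array is erased independently with probability $1/2$. Then $\kappa=2$ and $\varepsilon=1/2$, whatever the alphabet. Any $N$ completion algorithms, each using all the observed entries, can be combined with excess risk $O(n^{-1/4}\sqrt{\log N})$ per entry. The constant is absolute.

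### 4.2 Gaussian Noise

**Theorem 7.** *For every countable family of estimators of a Gaussian mean and all weights $(w_j)$, there is an estimator $f$ such that, for all $x\in\mathbb R^n$ and all $j$,*
$$\mathbb E\|f(Z)-x\|^2\le\mathbb E\|f_j(Z)-x\|^2+\sigma^2\sqrt{n/\pi}\,\log(1/w_j)+2\sigma^2\sqrt n.$$

The family may contain discontinuous procedures, such as hard thresholding or best-subset selection. No bound on $x$ is needed.

## 5 Unachievable Bounds

### 5.1 Two Denoisers That Cannot Be Combined

By Lemma 5, the risk of a random code changes as $\log K$ crosses the range of $\Lambda_n$. If the information density is constant, this change takes place within a bounded number of bits. One of those bits must then be worth a constant fraction of $n$.

**Theorem 8.** *Let $\mathcal X=\mathcal Z=\{0,1,2\}$, and let the channel output one of the two letters different from its input, each with probability $1/2$. This channel is invertible. Under Hamming loss,*
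$$\mathcal R_n(2)\ge n/40\ge n/60\qquad\text{for every }n.$$

This answers the question of [3] in the negative. The channel is a limit of strictly positive invertible channels, each of which has $\mathcal R_n(2)=O(n^{3/4})$.

### 5.2 The Number of Competitors

When $v>0$, the transition takes on the order of $\sqrt n$ bits, and each bit can be worth on the order of $\sqrt n$.

**Theorem 9.** *In the setting of Lemma 5, suppose $r,v>0$. There is $c>0$ such that, for all large $n$ and all $N\ge2$,*
$$\mathcal R_n(N)\ge c\min\{n,\sqrt n\log N\}.$$
*If $\log N=o(\sqrt n)$, then $\mathcal R_n(N)\ge(1-o(1))\,r\sqrt{n/(2\pi v)}\,\log N$. Consequently:*

1. *On every invertible overlapping channel with Hamming loss, $\mathcal R_n(N)=o(n)$ if and only if $\log N=o(\sqrt n)$.*
2. *On every invertible strictly positive channel with squared loss, $\mathcal R_n(N)=\Theta(\min\{n,\sqrt n\log N\})$.*
3. *In the Gaussian model, $\mathcal R_n(N)=\Theta(\sigma^2\min\{n,\sqrt n\log N\})$. If $N\to\infty$ and $\log N=o(\sqrt n)$, then*
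$$\mathcal R_n(N)=(1+o(1))\,\sigma^2\sqrt{n/\pi}\,\log N.$$

### 5.3 General Losses

The last result shows that Example 4.2 is optimal in both $n$ and $N$.

**Theorem 10.** *There is an absolute $c>0$ with the following property. For all large $n$ and all $N\ge2$, there are finite sets $\mathcal X,\mathcal D$ and a $\{0,1\}$-valued loss for which the erasure channel with erasure probability $1/2$ satisfies*
$$\mathcal R_n(N)\ge c\min\{n,\;n^{3/4}\sqrt{\log N}\}.$$

The alphabet in this construction grows with $n$. For a fixed invertible overlapping channel with Hamming loss, our results place $\mathcal R_n(2)$ between the orders $\sqrt n$ and $n^{3/4}$. We do not determine its exponent.

## 6 Algorithms for Adaptive Denoising

On a discrete channel, an achievable rate can be realized by the game-playing method of Freund and Schapire [18]. Put $c(x)=\min\{n,\inf_j(L(f_j,x)+\mathcal B(j))\}$. Run exponential weights over clean sequences with gains $L(g_t,x)-c(x)$, where $g_t$ is the Bayes denoiser for the current distribution.

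Achievability makes the expected gain nonpositive in each round. The gains lie in $[-n,n]$, so the standard regret bound shows that the uniform mixture of $g_1,\dots,g_T$ achieves
$$\mathcal B(j)+\sqrt{2n^3\log|\mathcal X|/T}.$$

Each round takes exponential time, and we do not know whether polynomially many calls to the candidates suffice for the optimal rates. We also leave open the classification of the invertible channels with $\varepsilon=0$.

## A Achievability and Probabilistic Tools

For a nonnegative vector $p$ on $\mathcal X$, define
$$U(p)=\inf_{\phi:\mathcal Z\to\mathcal D}\sum_xp(x)\,\mathbb E[\ell(\phi(Z_1),x)\mid X_1=x].$$
This is an infimum of linear functions with coefficients in $[0,1]$. It is therefore positively homogeneous, monotone and $1$-Lipschitz in $\ell_1$. On probability vectors it is $\frac12$-Lipschitz.

**Proof of Lemma 1.** Suppose $\mathcal B$ is achievable for every family. Given $(X,J)$, let $f_j$ be a Bayes rule for the prior conditioned on $J=j$, and let $f$ achieve $\mathcal B$ against this family. Then
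$$\mathrm{Bayes}(X\mid Z)\le\mathbb EL(f,X)\le\mathbb EL(f_J,X)+\mathbb E\mathcal B(J)=\mathrm{Bayes}(X\mid Z,J)+\mathbb E\mathcal B(J).$$

Conversely, assume the stated condition, fix $\mathcal F$, and put $c(x)=\inf_j\{L(f_j,x)+\mathcal B(j)\}$. Points with $c(x)=\infty$ impose no constraint, and we discard them. For finitely supported $X$ and $\delta>0$, choose $J=j(X)$ attaining the infimum within $\delta$. Then
$$\mathbb Ec(X)+\delta\ge\mathrm{Bayes}(X\mid Z,J)+\mathbb E\mathcal B(J)\ge\mathrm{Bayes}(X\mid Z).$$
On any finite set $F$ of clean sequences, the finite risk vectors of randomized denoisers form a convex set. The minimax theorem gives
$$\inf_f\max_{x\in F}[L(f,x)-c(x)]=\sup_{X\text{ supported on }F}[\mathrm{Bayes}(X\mid Z)-\mathbb Ec(X)]\le0.\tag{5}$$
In the discrete model take $F=\mathcal X^n$. Then $\mathcal A_n\le0$, and compactness gives a minimizer.

In the Gaussian model, Jensen's inequality lets us use nonrandomized estimators. Fix $x_0$ with $c(x_0)<\infty$; if there is none, there is nothing to prove. Work in the Hilbert space $L^2(N(x_0,\sigma^2I_n);\mathbb R^n)$. The sets
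$$C_{x,\delta}=\{f:L(f,x)\le c(x)+\delta\}$$
are convex. They are closed by Fatou's lemma, since the Gaussian laws are mutually absolutely continuous. Hence they are weakly closed. The set $C_{x_0,1}$ is bounded and so weakly compact. By (5), the sets have the finite intersection property. They therefore have a common point, which achieves $\mathcal B$. ∎

**Proof of Proposition 2.** Conditioning on $Z$,
$$P(Y>b_J+\tau)=\mathbb E\sum_jq_j(Z)\mathbf 1\{q_j(Z)<w_je^{-\tau}\}\le e^{-\tau}.$$
Integrating gives $\mathbb E(Y-b_J)_+^2\le2$. Since $Y\ge0$,
$$SY\le S_+b_J+|S|\,(Y-b_J)_+.$$
Take expectations and apply Cauchy–Schwarz to the last term. ∎

**Proof of Lemma 3.** Let $\nu(z)=\min_x\Pi(x,z)/\varepsilon$, so that $\Pi(x,\cdot)\ge\varepsilon\nu$ for every $x$. Obtain $Z^{(i)}$ from $Z$ by replacing $Z_i$ with an independent draw from $\nu$. Relative to the law of $(X,J,Z)$, the law of $(X,J,Z^{(i)})$ has density
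$$1+S_i=\frac{\nu(Z_i)}{\Pi(X_i,Z_i)}.$$
Given $(X,J)$, the variables $S_i$ are independent and centered, with variances at most $1/\varepsilon$.

The conditional law of $J$ given $Z^{(i)}$ is its conditional law given $Z_{-i}$. Since cross-entropy dominates entropy,
$$\mathbb E[(1+S_i)Y]=\mathbb E[-\log q_J(Z^{(i)})]\ge H(J\mid Z_{-i}).$$
Subtracting $\mathbb EY=H(J\mid Z)$ gives $\mathbb E[S_iY]\ge I(J;Z_i\mid Z_{-i})$. Sum over $i$, and apply Proposition 2 to $S=\sum_iS_i$ with $a=s=\sqrt{n/\varepsilon}$. ∎

**Proof of Lemma 4.** Discard indices of probability zero. Let $m(z)=\mathbb E[X\mid Z=z]$ and $m_j(z)=\mathbb E[X\mid Z=z,J=j]$. Differentiating the Gaussian mixture densities gives $\nabla\log q_j=m_j-m$. Thus
$$V(X,J)=\mathbb E\|m_J(Z)-m(Z)\|^2=\mathbb E\|\nabla\log q_J(Z)\|^2.$$
Because $X$ has finite support, $\log q_j$ has bounded first and second derivatives. Integrating by parts twice, conditionally on $(X,J)$, gives
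$$\mathbb E[(\|Z-X\|^2-n)Y]=-\mathbb E\,\Delta\log q_J(Z)=\mathbb E\|\nabla\log q_J(Z)\|^2-\mathbb E\frac{\Delta q_J(Z)}{q_J(Z)}.$$
The last expectation equals $\mathbb E\sum_j\Delta q_j(Z)$, which vanishes because $\sum_jq_j=1$. ∎

**Proof of Lemma 5.** For (3), use the following rule. If exactly one codeword index has total information density at least $t$ with $Z$, output the zero-loss decisions for that codeword. Otherwise apply the single-letter Bayes rule at every position.

Each incorrect codeword is independent of $Z$, so its likelihood ratio has mean one. By Markov's inequality, the probability that some incorrect index passes the threshold is at most $(K-1)e^{-t}$. Outside this event, the loss is at most $L_0\mathbf 1\{\Lambda_n<t\}$, where $L_0$ is the total loss of the single-letter rule. Averaged over codes, the pairs $(X_i,Z_i)$ are i.i.d. Hence $\mathbb EL_0=nr$ and $\mathrm{Var}(L_0)\le n$, and Cauchy–Schwarz gives (3).

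For (4), fix $i$. For a codeword $c$ and a value $z$ of $Z_{-i}$, put
$$G(c,z)=\prod_{l\ne i}\frac{\Pi(c_l,z_l)}{Q(z_l)},\qquad T_x(z)=\frac1K\sum_{k=1}^K\mathbf 1\{c^k_i=x\}\,G(c^k,z)\,\mathbf 1\{G(c^k,z)\le e^t\},$$
where $c^1,\dots,c^K$ is the code. Without the last indicator, $\mathbb E_{z\sim Q^{n-1}}U(T(z))$ would equal the Bayes risk at position $i$. With it, this expression is a lower bound, because $U$ is monotone.

Over the random code, $T_x(z)$ has mean $P(x)a(z)$, where $a(z)=\mathbb E_c[G\,\mathbf 1\{G\le e^t\}]$. Its variance is at most $P(x)e^t/K$. Since $U(P)=r$, homogeneity and the Lipschitz property give
$$\mathbb EU(T(z))\ge r\,a(z)-\sum_x\sqrt{P(x)e^t/K}\ge r\,a(z)-\sqrt{|\mathcal X|e^t/K}.$$
Finally, $\mathbb E_{z\sim Q^{n-1}}a(z)=P(\Lambda_{n-1}\le t)$. This proves (4).

For the last claim, divide a random code of size $MN$ into $N$ groups of size $M$, and let $J$ be the group of the chosen codeword. The average of $V(X,J)$ over codes is $n(\rho(MN)-\rho(M))$. Some code attains at least this value, and Lemma 1 applies. ∎

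## B Achievable Bounds

**Proof of Theorem 6.** Fix $(X,J)$ and a position $i$. Let $p$ and $p^J$ be the conditional laws of $X_i$ given $Z_{-i}$ and given $(Z_{-i},J)$. Write $I_i=I(J;Z_i\mid Z_{-i})=\mathbb E\,\mathrm{KL}(p^J\Pi\,\|\,p\Pi)$. Pinsker's inequality and the definition of $\kappa$ give
$$\mathbb E\|p^J-p\|_1^2\le2\kappa^2I_i.\tag{6}$$

*General loss.* Position $i$ contributes $\mathbb E[U(p)-U(p^J)]\le\kappa\sqrt{I_i/2}$ to $V(X,J)$. By Cauchy–Schwarz and Lemma 3, for any weights,
$$V(X,J)\le\Gamma\sqrt{\mathbb Eb_J+2},\qquad\Gamma=\kappa\,\varepsilon^{-1/4}n^{3/4}/\sqrt2.\tag{7}$$

To move the expectation outside the square root, we peel. Let $K=\lceil\log_2(b_J+2)\rceil\ge1$. Apply (7) first to the index $K$, with weights $2^{-k}$, and then to $J$ conditionally on $K$, with the original weights. By (1),
$$V(X,J)\le\Gamma\sqrt{(\log2)\mathbb EK+2}+\Gamma\,\mathbb E2^{K/2}.$$
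We have $\sqrt u\le u/\sqrt2$ for $u\ge2$, and $K\log2+2\le2\cdot2^{K/2}$. The right side is therefore at most $(\sqrt2+1)\Gamma\,\mathbb E2^{K/2}$. Since $2^K\le2(b_J+2)$,
$$V(X,J)\le(\sqrt2+1)\,\kappa\,\varepsilon^{-1/4}n^{3/4}\,\mathbb E\sqrt{b_J+2}.$$
Lemma 1 gives the first rate.

*Squared loss.* Let $m_z$ and $m_z^J$ be the posterior means under $p$ and $p^J$ after observing $Z_i=z$. Then
$$m_z^J-m_z=\frac{\sum_x(p^J(x)-p(x))\,\Pi(x,z)\,(x-m_z)}{(p^J\Pi)(z)}.$$
The absolute values of the numerators sum over $z$ to at most $\|p^J-p\|_1$. Each denominator is at least $\Pi_{\min}$. Position $i$ therefore contributes
$$\mathbb E\sum_z(p^J\Pi)(z)\,(m_z^J-m_z)^2\le\mathbb E\|p^J-p\|_1^2/\Pi_{\min}.$$
Now apply (6), Lemma 3 and Lemma 1. ∎

**Proof of Theorem 7.** By scaling, take $\sigma=1$. The variable $S=\|Z-X\|^2-n$ is independent of $J$, and $\mathbb ES^2=2n$. With $u=n/2$, integration of the chi-squared density and Stirling's lower bound for the gamma function give
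$$\mathbb ES_+=\frac{2u^ue^{-u}}{\Gamma(u)}\le\sqrt{n/\pi}.$$
Lemma 4 and Proposition 2 yield $V(X,J)\le\sqrt{n/\pi}\,\mathbb Eb_J+2\sqrt n$. Lemma 1 completes the proof. ∎

## C Unachievable Bounds

**Proof of Theorem 8.** The channel matrix has eigenvalues $1,-\frac12,-\frac12$, so it is invertible. Take $P$ uniform. Then $r=\frac12$, and the information density equals $I=\log\frac32$ almost surely.

Let $M=\lceil e^{nI}/8\rceil$. Inequality (3) with $t=nI$ gives $\rho(M)\le\frac18$. Inequality (4) with $t=(n-1)I$ gives
$$\rho(1024M)\ge\frac12-\sqrt{\frac{2e^{nI}}{1024M}}\ge\frac38.$$
Thus $\mathcal R_n(2^{10})\ge n/4$, and (2) gives $\mathcal R_n(2)\ge n/40$. ∎

**Proof of Theorem 9.** Let $\Phi$ be the standard normal distribution function. Since $v>0$, we have $I>0$. Suppose $\log K=nI+s\sqrt{nv}+o(\sqrt n)$ for a fixed real $s$. Use (3) with $t=\log K+n^{1/4}$ and (4) with $t=\log K-n^{1/4}$. The central limit theorem shows that $\rho(K)\to r\Phi(s)$.

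Now fix $s>0$, and take $M=\lceil e^{nI-s\sqrt{nv}}\rceil$ and $N_*=\lceil e^{2s\sqrt{nv}}\rceil$. Lemma 5 gives $\mathcal R_n(N_*)\ge nr(2\Phi(s)-1-o(1))$. By monotonicity and (2), for all $N\ge2$,
$$\mathcal R_n(N)\ge\frac{nr\,(2\Phi(s)-1-o(1))}{\lceil\log N_*/\log N\rceil}.$$
Taking $s=1$ proves the first bound. If $\log N=o(\sqrt n)$, the ceiling is asymptotically negligible. Letting $s\downarrow0$ after $n\to\infty$ proves the second.

*Claims 1 and 2.* Take $P$ uniform. At an output that every input can produce, the posterior has full support, so $r>0$. If $v$ were zero, then $\Pi(x,z)/Q(z)=e^I$ for all $x$ at that output. Averaging over $x$ would give $I=0$, which contradicts invertibility. The lower bound therefore applies. The upper bounds follow from Theorem 6 and $\mathcal R_n(N)\le n$.

*Claim 3.* Take $\sigma=1$. The upper bounds follow from Theorem 7 and from the estimator $f(Z)=Z$, whose risk is $n$. For a finitely supported $P$ on $[0,A]$, the Bayes decisions lie in $[0,A]$, so Lemma 5 applies after dividing the loss by $A^2$. Any nondegenerate such $P$ gives the stated order. For the constant, it suffices to make $(r,v)$ arbitrarily close to $(1,\frac12)$.

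First let $P$ be uniform on the whole interval $[0,A]$. Then $Q(z)=u(z)/A$, where $u(z)=\Phi(z)-\Phi(z-A)$. Up to an additive constant, the information density is
$$-\tfrac12(Z_1-X_1)^2-\log u(Z_1).$$
The integrals $\int u\log^2u$ and $\int(u')^2/u$ stay bounded as $A\to\infty$, because both integrands decay at a Gaussian rate away from the two endpoints. Hence $\mathbb E\log^2u(Z_1)=O(1/A)$, so $v\to\frac12$. Brown's identity $r=1-\int(Q')^2/Q$ gives $r\to1$.

For fixed $A$, replace $P$ by uniform laws on increasingly fine grids. Both $r$ and $v$ converge by dominated convergence, which supplies the required finitely supported laws. ∎

**Proof of Theorem 10.** Let $k=\lceil\sqrt n\rceil$ and $h=\lfloor\min\{\log_2N,\sqrt n\}\rfloor$.

*Construction.* A letter is a vector of signs, with one entry for each pair $(a,T)$ such that $a\in[h]$, $T\subset[n]$ and $|T|=k$. A decision is a function $d:\mathcal X\to\{\pm1\}$ that takes each value on half of the alphabet. Its loss is $(1-d(x))/2$. We call $\mathbb E\,d(X_i)$ its *advantage* at position $i$.

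Let $J$ be uniform on $\{\pm1\}^h$. Given $J$, draw the columns $(X_i(a,T))_{i\le n}$ independently. Column $(a,T)$ has density
$$1+\eta J_a\prod_{i\in T}X_i(a,T)$$
relative to the uniform law, where $\eta>0$ is defined by $\eta^2\binom{\lfloor n/2+\sqrt n\rfloor}{k}=1/300$.

Condition on the set $S$ of unerased positions, and put
$$s=|S|,\qquad m_0=\binom sk,\qquad m_1=\binom s{k-1},\qquad\alpha=m_0\eta^2,\qquad\gamma=m_1\eta^2.$$
By Chebyshev's inequality, $|s-n/2|\le\sqrt n$ with probability at least $3/4$. In this range, for large $n$, decreasing $s$ by one multiplies $m_0$ by at least $1-4/\sqrt n$. Also $\gamma/\alpha=k/(s-k+1)$. Therefore
$$\frac{e^{-9}}{300}\le\alpha\le\frac1{300},\qquad\frac{\alpha}{\sqrt n}\le\gamma\le\frac{4\alpha}{\sqrt n}.$$
In particular, $\gamma\le\alpha$ and $h\gamma\le\frac12$. Fix such an $S$ and a position $i\notin S$. Put $\lambda=\operatorname{artanh}\eta$, so that $\eta\le\lambda\le\sqrt2\,\eta$.

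*When $J$ is known.* Given $(X_S,J)$, the entries of $X_i$ are independent. The biased entries are those with $i\in T\subset S\cup\{i\}$, and there are $m=hm_1$ of them. After multiplication by known signs, each has mean $\eta$.

Let $\Sigma$ be their sum, and let $d$ be its sign, with ties broken by the first summand. This is an odd function and hence a valid decision. The posterior density of $X_i$ relative to the uniform law is $(1-\eta^2)^{m/2}e^{\lambda\Sigma}$. The advantage is therefore
$$(1-\eta^2)^{m/2}\,\mathbb E_{\rm unif}\sinh(\lambda|\Sigma|)\ge\frac{1}{\sqrt2}\,\eta\sqrt{m/2}=\tfrac12\sqrt{h\gamma}.$$
Here we used $m\eta^2\le\frac12$ and Khintchine's inequality $\mathbb E_{\rm unif}|\Sigma|\ge\sqrt{m/2}$.

*When $J$ is unknown.* The only evidence about $J_a$ consists of the $m_0$ parities with $T\subset S$. Given $J_a$, these are independent signs of mean $\eta J_a$. If $\Sigma_a$ is their sum, the posterior mean of $J_a$ is $u_a=\tanh(\lambda\Sigma_a)$. The $u_a$ are independent, and
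$$\mathbb Eu_a^2\le\lambda^2(m_0+m_0^2\eta^2)\le4\alpha.$$
The posterior density $g$ of $X_i$ factors over $a$. Under the uniform law, its $a$th factor has second moment
$$\frac{1+u_a^2}{2}(1+\eta^2)^{m_1}+\frac{1-u_a^2}{2}(1-\eta^2)^{m_1}\le\cosh\gamma+u_a^2\sinh\gamma\le1+\gamma^2+2u_a^2\gamma.$$
Averaging over $X_S$,
$$\mathbb E\,\mathbb E_{\rm unif}(g-1)^2\le(1+9\alpha\gamma)^h-1\le18\alpha h\gamma\le h\gamma/16.$$
Every decision has mean zero under the uniform law, so its advantage equals $\mathbb E_{\rm unif}[d\,(g-1)]$. By Cauchy–Schwarz, the best expected advantage is at most $\frac14\sqrt{h\gamma}$.

*Conclusion.* For each $S$ in the stated range, knowing $J$ lowers the expected loss by at least $\frac18\sqrt{h\gamma}$ at each of at least $n/4$ erased positions. For every other $S$, and at every other position, it cannot raise the Bayes risk. Thus $V(X,J)\ge c\,n^{3/4}\sqrt h$ for an absolute $c>0$. Since $J$ takes at most $N$ values, Lemma 1 proves the theorem. ∎
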